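\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{Correlation, Algebraic Equations and Expansion Complexity of Binary Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, G\'omez, G\'omez-P\'erez and Tirkel showed that a binary sequence whose first $N$ terms come from a rational function of small height has a large correlation measure of small order. We extend this to algebraic power series of any degree $d$, with correlations of size up to about $N/d$. Degree one gives back their bound, and we obtain its leading term from a single even order. For fixed $d$ and large $N$, we also find correlations close to $N$ at an order polynomial in the height. As applications, the $N$th expansion complexity is $\gg (N/\sqrt p)^{1/3}$ for the Legendre sequence when $N\le p$, and $\gg N^{1/12}$ for the Thue--Morse sequence along squares.
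\end{abstract}

\section{Introduction}

Let $\cS=(s_i)_{i=0}^\infty$ be a sequence over $\F_2$, with generating function $G=\sum_i s_ix^i$. Its \emph{$N$th linear complexity} $L(\cS,N)$ is the length of a shortest linear recurrence for $s_0,\ldots,s_{N-1}$. Equivalently, it is the least $L$ such that $G\equiv g/f \pmod{x^N}$ with $f(0)=1$, $\deg f\le L$ and $\deg g<L$.

A rational function is a root of an equation of degree one. For any $d\ge1$, we define the \emph{$N$th height of degree $d$}, written $H_d(\cS,N)$, as the least $H$ for which there are $F\in\F_2[[x]]$ and a nonzero $h\in\F_2[x,y]$ with
\begin{equation}\label{eq:def}
F\equiv G \pmod{x^N},\qquad h(x,F)=0,\qquad \deg_y h\le d,\quad \deg_x h\le H.
\end{equation}
These measures refine the linear complexity:
$$
L(\cS,N)\ge H_1(\cS,N)\ge H_2(\cS,N)\ge\cdots .
$$
The gaps can be very large. The Thue--Morse sequence has $L=N/2+O(1)$ but $H_2\le3$, see~\cite{MWlin}.

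A related measure is Diem's \emph{$N$th expansion complexity} $E(\cS,N)$~\cite{Diem}. It is the least total degree of a nonzero $h\in\F_2[x,y]$ with $h(x,G)\equiv0\pmod{x^N}$. We make no exception for the zero sequence, so $E(\cS,N)\ge1$.

For $k\le N$, the \emph{correlation measure of order $k$} of Mauduit and S\'ark\"ozy~\cite{MS} is
$$
C_k(\cS,N)=\max\left|\sum_{n=0}^{M-1}(-1)^{s_{n+a_1}+\cdots+s_{n+a_k}}\right|,
$$
with the maximum over all lengths $M$ and shifts $0\le a_1<\cdots<a_k\le N-M$. Following~\cite{CGGT}, we speak of a \emph{half peak} when $C_k(\cS,N)\ge N/2$.

Improving a bound of Brandst\"atter and Winterhof~\cite{BW}, Chen, G\'omez, G\'omez-P\'erez and Tirkel~\cite[Theorem~3]{CGGT} proved that
\begin{equation}\label{eq:source}
\binom{\lfloor N/2\rfloor}{t}>2^{L(\cS,N)}
\quad\Longrightarrow\quad
C_k(\cS,N)\ge N/2\ \text{ for some } 1<k\le 2t.
\end{equation}
(Their statement also allows equality on the left.) Thus a sequence without half peaks of order up to $2t$ has $L(\cS,N)\ge t\log(N/t)-O(t)$. This is the strongest relation of its kind recorded in the survey~\cite{W23}.

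The bound \eqref{eq:source} does not say which order has the peak, and it gives no information on $H_d$ for $d\ge2$ or on $E$. The closest result we know for higher degrees is due to M\'erai and Winterhof~\cite{MWcor}: a sequence generated by a $2$-automaton with $q$ states satisfies
\begin{equation}\label{eq:MW}
C_2(\cS,N)\ge \frac{N}{2(q+1)},\qquad\text{for } N\ge 2(q+1).
\end{equation}
Popoli and Stipulanti~\cite{PS} have results of this type for even orders. By Christol's theorem~\cite{Christol}, in the quantitative form of Bridy~\cite{Bridy}, a series $F$ as in \eqref{eq:def} needs $2^{O(d(H+1))}$ states. The lower bound on $d(H_d+1)$ that follows from \eqref{eq:MW} is therefore at most of order $\log N$.

In this work we extend \eqref{eq:source} to every degree (Theorem~\ref{thm:main}). As a consequence, for every $d\ge1$ and every even $k$ with $2\le k\le N$,
$$
d\,\bigl(H_d(\cS,N)+1\bigr)>\frac k2\left(\log\frac{N-C_k(\cS,N)}{k+(d-1)C_k(\cS,N)}-11\right).
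$$
For $d=1$, one even order without a half peak now suffices for the leading term of~\cite{CGGT}. For $d\ge2$, the bound is nontrivial once $k$ and $dC_k(\cS,N)$ are below a small multiple of $N$, and it gains a factor of order $k$ over \eqref{eq:MW}. Theorem~\ref{thm:full} shows that half peaks also occur in every degree when $N$ is large, although at a higher order. Theorem~\ref{thm:exp} transfers the bound above to the expansion complexity.

Our proofs combine the counting argument of~\cite{CGGT} with spaces of series that are stable under the Cartier operators. Throughout, $\log$ is the binary logarithm, $1$ counts as a power of two, and implied constants are absolute unless indicated.

We also use an auxiliary quantity. Let $Z_k(\cS,N)$ be the largest $M\ge0$ such that, for some shifts $0\le a_1<\cdots<a_k\le N-M$,
\begin{equation}\label{eq:run}
s_{n+a_1}+\cdots+s_{n+a_k}=0,\qquad\text{for }0\le n<M.
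\end{equation}
It is nondecreasing in $N$, and $Z_k(\cS,N)\le C_k(\cS,N)\le N-k+1$.

\section{Higher-order correlation measure and algebraic equations}

We begin with a lemma on short linear relations. Part (a) is the argument behind \eqref{eq:source}. Part (b) rests on a standard kind of estimate for Krawtchouk polynomials, which we prove for completeness.

\begin{lemma}\label{lem:short}
Let $v_1,\ldots,v_D\in\F_2^R$, with repetitions allowed.
\begin{enumerate}
\item[(a)] If $\binom Dt>2^R$, then $\sum_{i\in I}v_i=0$ for some set $I$ of even size between $2$ and $2t$.
\item[(b)] If $k\ge2$ is even and $D\ge150\,k\,4^{R/k}$, then $\sum_{i\in I}v_i=0$ for some set $I$ of size exactly $k$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (a), two different sets of $t$ indices have the same sum, and we take their symmetric difference.

For (b), let $\sigma_j$ be the $j$th elementary symmetric function of signs $\epsilon_1,\ldots,\epsilon_D\in\{\pm1\}$. We claim that
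\begin{equation}\label{eq:kraw}
\sigma_k\ge-(e^5D/k)^{k/2}.
\end{equation}
As $k$ is even, we may assume that $X=\sum_i\epsilon_i\ge0$. The polynomial
$$
\phi(z)=\sum_j\sigma_jz^j=(1-z^2)^{(D-X)/2}(1+z)^X
$$
satisfies $(1-z^2)\phi'=(X-Dz)\phi$, so
$$
(j+1)\sigma_{j+1}=X\sigma_j-(D-j+1)\sigma_{j-1}.
$$
Suppose that $X\ge2\sqrt{kD}$. Then $j\sigma_j\ge(X/2)\sigma_{j-1}>0$ for $1\le j\le k$. Indeed, this is clear for $j=1$, and the case $j$ gives
$(j+1)\sigma_{j+1}\ge(X-2jD/X)\sigma_j\ge(X/2)\sigma_j$.
If instead $X<2\sqrt{kD}$, Cauchy's estimate on the circle $|z|=\sqrt{k/D}$ gives $|\sigma_k|\le(D/k)^{k/2}e^{k/2+2k}$. This proves \eqref{eq:kraw}.

Now take $\epsilon_i=(-1)^{\xi\cdot v_i}$. The number of sets of size $k$ with zero sum is the average of $\sigma_k$ over $\xi\in\F_2^R$. The term $\xi=0$ equals $\binom Dk\ge(D/k)^k$, so the sum over all $\xi$ is at least
$$
(D/k)^k-2^R(e^5D/k)^{k/2}.
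$$
This is positive because $e^5<150$.
\end{proof}

For a power of two $Q$ and an integer $r$, the \emph{Cartier operator} $\Lambda_{Q,r}$ acts on Laurent series over $\F_2$ by
$$
\Lambda_{Q,r}\Bigl(\sum_nc_nx^n\Bigr)=\sum_mc_{Qm+r}x^m .
$$
It is $\F_2$-linear and satisfies
\begin{equation}\label{eq:rules}
\Lambda_{Q,r}(x^if)=\Lambda_{Q,r-i}(f),\qquad
\Lambda_{Q,r}\bigl(g(x^Q)f\bigr)=g(x)\Lambda_{Q,r}(f).
\end{equation}
The spaces in the next lemma come from Bostan, Caruso, Christol and Dumas~\cite{BCCD}; see also~\cite{Bridy}. In characteristic two the proof is short.

\begin{lemma}\label{lem:cartier}
Let $F\in\F_2[[x]]$ be a root of a nonzero polynomial of degree at most $d$ in $y$ and at most $H$ in $x$. There are Laurent series $f_1,\ldots,f_d$ such that the spaces
$$
V[a,b]=\operatorname{span}_{\F_2}\{x^if_l:\ a\le i\le b,\ 1\le l\le d\}
$$
have the following properties.
\begin{enumerate}
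\item[(i)] Both $1$ and $F$ lie in $V[0,H]$.
\item[(ii)] If $Q$ is a power of two, $0\le r<Q$ and $B\ge0$, then $\Lambda_{Q,r}$ maps $V[0,H+B]$ into $V[0,H+\lfloor B/Q\rfloor]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $h$ be an irreducible factor vanishing at $F$, and let $\delta=\deg_yh\le d$. No nonzero polynomial of smaller degree in $y$ vanishes at $F$.

Write $h_y=\partial h/\partial y$. If $h_y=0$, then $h=g_0^2+xg_1^2$ for some $g_0,g_1\in\F_2[x,y]$. Separating even and odd powers of $x$ in $h(x,F)=0$ gives $g_0(x,F)=g_1(x,F)=0$, which contradicts the minimality of $\delta$. Hence $h_y\ne0$, and by minimality again $h_y(x,F)\ne0$.

Put $\Phi(P)=P(x,F)/h_y(x,F)$. Let $f_l=\Phi(y^{l-1})$ for $l\le\delta$, and $f_l=0$ for $l>\delta$. We have $1=\Phi(h_y)$ and $F=\Phi(yh_y-\delta h)$. Both arguments have degree less than $\delta$ in $y$ and at most $H$ in $x$, which proves (i).

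For (ii), the case $Q=1$ is trivial, and by iteration it suffices to treat $Q=2$. Let $\deg_xP\le H+B$ and $\deg_yP<\delta$, and write
$$
Ph=\sum_{r,s\in\{0,1\}}x^ry^sP_{rs}^2 .
$$
Then $\deg_xP_{r1}\le H+\lfloor B/2\rfloor$ and $\deg_yP_{r1}<\delta$. Differentiating in $y$ gives $P_yh+Ph_y=P_{01}^2+xP_{11}^2$. We substitute $y=F$ and divide by $h_y(x,F)^2$ to obtain
$$
\Phi(P)=\Phi(P_{01})^2+x\,\Phi(P_{11})^2 .
$$
Therefore $\Lambda_{2,r}\Phi(P)=\Phi(P_{r1})$ for $r=0,1$.
\end{proof}

When $d\ge2$, the windows of the sequence can span a space of large dimension. The main observation is that the windows starting at multiples of $Q$ span a space whose dimension is bounded independently of $Q$.

\begin{lemma}\label{lem:rank}
Let $d,D,U$ be positive integers and $Q$ a power of two with $(D+U)Q\le N$. The matrix
$(s_{Qa+n})_{1\le a\le D,\ 0\le n<UQ}$
has rank at most $dH_d(\cS,N)+(d-1)U$ over $\F_2$.
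\end{lemma}
\begin{proof}
Let $H=H_d(\cS,N)$, take $F$ as in \eqref{eq:def}, and apply Lemma~\ref{lem:cartier}. The space $W=V[1-U,H]$ has dimension at most $d(H+U)$. Let $\pi:W\to\F_2^D$ extract the coefficients of $x,x^2,\ldots,x^D$.

All indices in the matrix are less than $N$, so its entries are coefficients of $F$. Write $n=Qu+r$ with $0\le u<U$ and $0\le r<Q$. By (i) and (ii), the series $x^{-u}\Lambda_{Q,r}(F)$ lies in $W$. Its image under $\pi$ is column $n$.

By (i), $W$ also contains $1,x^{-1},\ldots,x^{1-U}$. These $U$ series are independent and lie in the kernel of $\pi$. The rank is thus at most $d(H+U)-U$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\cS$ be any binary sequence. Let $d,D,U$ be positive integers and $Q$ a power of two with $(D+U)Q\le N$, and put
$$
R=dH_d(\cS,N)+(d-1)U .
$$
Then $C_k(\cS,N)\ge Z_k(\cS,N)\ge UQ$ holds
\begin{enumerate}
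\item[(a)] for some even $k$ with $2\le k\le2t$, whenever $\binom Dt>2^R$;
\item[(b)] for every even $k\ge2$ such that $D\ge150\,k\,4^{R/k}$.
\end{enumerate}
\end{theorem}
\begin{proof}
The $D$ rows of the matrix in Lemma~\ref{lem:rank} span a space of dimension at most $R$. Lemma~\ref{lem:short} gives a set $I$ of $k$ rows with zero sum. This is \eqref{eq:run} with $M=UQ$ and the shifts $Qa$, $a\in I$. They are admissible because $QD\le N-UQ$.
\end{proof}

With $d=Q=1$, $D=\lfloor N/2\rfloor$ and $U=\lceil N/2\rceil$, part (a) gives \eqref{eq:source}. With $d=Q=1$ and $U=N-D$, part (b) gives
$$
C_k(\cS,N)\ge N-\bigl\lceil150\,k\,4^{L(\cS,N)/k}\bigr\rceil
$$
for every even $k$ with $2\le k\le N$. There is no such bound for odd $k$, since the sequence $0101\ldots$ has $C_k=1$ for all odd $k$.

The following form is the most convenient for applications.

\begin{cor}\label{cor:height}
Let $d\ge1$, let $k$ be even with $2\le k\le N$, and let $C$ be either $C_k(\cS,N)$ or $Z_k(\cS,N)$. Then
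$$
d\,\bigl(H_d(\cS,N)+1\bigr)>\frac k2\left(\log\frac{N-C}{k+(d-1)C}-11\right).
$$
\end{cor}
\begin{proof}
Put $X=(N-C)/(k+(d-1)C)$. We may assume $X>2^{11}$. Let $Q$ be the least power of two with $kQ\ge(d-1)C$, so that $kQ\le2(k+(d-1)C)$. Take
$$
U=\lfloor C/Q\rfloor+1,\qquad D=\lfloor N/Q\rfloor-U .
$$
Then $(d-1)U\le k+d-1$ and
$$
D\ge\frac{N-C}{Q}-2\ge k\left(\frac X2-1\right)\ge\frac{150\,kX}{2^9}.
$$
Since $UQ>C$, the condition in Theorem~\ref{thm:main}(b) must fail. Hence $4^{R/k}>X/2^9$, and
$$
dH_d(\cS,N)+k+d-1\ge R>\frac k2(\log X-9).\qedhere
$$
\end{proof}

We compare this with~\cite[Corollary~4]{CGGT}. If a single even order $k$ has no half peak, then
$$
L(\cS,N)+1>\frac k2\bigl(\log(N/k)-12\bigr).
$$
The earlier result has the same leading term and a better term of order $k$, but needs all smaller orders as well. If $k$ and $C_k(\cS,N)$ are at most $N^{1-\varepsilon}$ and $N$ is large in terms of $d$ and $\varepsilon$, we also get $H_d(\cS,N)\gg_{d,\varepsilon}k\log N$.

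Both estimates are sharp for $k=2t=N^{o(1)}$, as dual BCH codes show. Let $N=2^m-1$, let $\alpha$ be primitive in $\F_{2^m}$, and put
$s_n=\operatorname{Tr}\bigl(\sum_{j=1}^t\alpha^{(2j-1)n}\bigr)$.
By the BCH bound, a sum of $k$ distinct shifts has the form $\operatorname{Tr}(g(\alpha^n))$, where $g\ne0$ has odd degree less than $k$. Weil's bound for mixed character sums~\cite[Chapter~II]{Schmidt} and completion give $C_k(\cS,N)\ll k\sqrt N\log N$. On the other hand, $H_d\le L\le\frac k2\log(N+1)$. In this range, neither the factor $1/2$ for $d=1$ nor the order $k\log N$ for fixed $d$ can be improved.

The peaks of Theorem~\ref{thm:main} have $UQ<N/d$, because either hypothesis forces $D>(d-1)U$. To get peaks close to $N$ in every degree, we use several scales at once.

\begin{theorem}\label{thm:full}
Let $d\ge1$ and $0<\varepsilon<1$, and put
$$
J=\lceil8d^2\ln(2/\varepsilon)\rceil,\qquad
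K=\bigl(16d^2(H_d(\cS,N)+1)\bigr)^{J+1}.
$$
If $N>K$, there is an even $k$ with $2\le k\le K$ and
$$
C_k(\cS,N)\ge(1-\varepsilon)(N-K).
$$
\end{theorem}
\begin{proof}
Let $H=H_d(\cS,N)$ and $B=H+1$. Take $F$ as in \eqref{eq:def} and apply Lemma~\ref{lem:cartier}. The space $W=V[0,H+B]=V[0,2B-1]$ contains $F$ and has dimension at most $2dB$. Choose a power of two $Q$ with $8d^2B<Q\le16d^2B$.

If $P\in\F_2[x]$ has degree at most $(Q-1)B$, then $PW\subseteq V[0,H+QB]$. By Lemma~\ref{lem:cartier}(ii), the maps
$$
T_r(w)=\Lambda_{Q,r}(Pw),\qquad0\le r<Q,
$$
send $W$ to itself. Consider the requirements
$$
T_\rho(f_l)=0,\qquad 0\le\rho<4B,\quad1\le l\le d.
$$
They amount to at most $4B\cdot d\cdot2dB=8d^2B^2$ homogeneous linear equations in the $(Q-1)B+1>8d^2B^2$ coefficients of $P$. Fix a nonzero solution.

For $2B\le r<4B$ and $0\le i<2B$, Equation~\eqref{eq:rules} gives $T_r(x^if_l)=T_{r-i}(f_l)=0$. So $T_r$ vanishes on all of $W$ for at least $2B$ values of $r$. These make up a proportion at least $1/(8d^2)$ of the digits in base $Q$.

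Now let
$$
\Pi(x)=(1+x^{Q^J})\prod_{j=0}^{J-1}P(x^{Q^j}).
$$
If $r=\sum_{j<J}r_jQ^j$ with $0\le r_j<Q$, repeated use of \eqref{eq:rules} yields
$$
\Lambda_{Q^J,r}(\Pi F)=(1+x)\,T_{r_{J-1}}\cdots T_{r_1}T_{r_0}(F).
$$
This is zero as soon as one digit lies in $[2B,4B)$. Hence the nonzero coefficients of $\Pi F$ are confined to a proportion at most $(1-1/(8d^2))^J\le\varepsilon/2$ of the residue classes modulo $Q^J$.

The polynomial $\Pi$ is nonzero and has degree $\Delta<(B+1)Q^J\le K$. Write $\Pi=\sum_{i=1}^kx^{\Delta-a_i}$ with $0\le a_1<\cdots<a_k\le\Delta$. Then $k\le K$, and $k$ is even because $\Pi(1)=0$. For $0\le n<N-\Delta$, the coefficient of $x^{n+\Delta}$ in $\Pi F$ is $s_{n+a_1}+\cdots+s_{n+a_k}$.

Let $M$ be the largest multiple of $Q^J$ not exceeding $N-\Delta$. Then $M>N-(B+2)Q^J\ge N-K$. At most $\varepsilon M/2$ of the sums with $n<M$ are nonzero, so $C_k(\cS,N)\ge(1-\varepsilon)M$.
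\end{proof}

In particular, the absence of half peaks alone bounds the height in every degree.

\begin{cor}\label{cor:half}
If $2\le K_0\le N/4$ and $C_k(\cS,N)<N/2$ for all even $k$ with $2\le k\le K_0$, then for every $d\ge1$,
$$
16d^2\bigl(H_d(\cS,N)+1\bigr)>K_0^{1/(16d^2)}.
$$
\end{cor}
\begin{proof}
Take $\varepsilon=1/3$ in Theorem~\ref{thm:full}, so that $J+1\le16d^2$. If the inequality failed, we would have $K\le K_0\le N/4$ and hence a half peak of even order at most $K_0$.
\end{proof}

We turn to the expansion complexity. A congruence $h(x,G)\equiv0\pmod{x^N}$ does not force $G$ to agree with a root of $h$ on $N$ terms. The next lemma shows that a loss in length is compensated by a gain in degree.

\begin{lemma}\label{lem:lift}
Let $E=E(\cS,N)$ and suppose $N>4E^2$. There are positive integers $e,m$ with $em\le E$ and
$H_m\bigl(\cS,\lceil N/(2e)\rceil\bigr)\le m$.
\end{lemma}
\begin{proof}
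For nonzero $g\in\F_2[x,y]$, let $\|g\|=\deg_xg+\deg_yg$, and let $w(g)\le\infty$ be the order of $g(x,G)$ at $x=0$. Take $h$ of total degree $E$ with $w(h)\ge N$. Factor it as $h=c(x)\prod_ih_i^{e_i}$, where the $h_i$ are distinct, irreducible and of positive degree in $y$. The product is not empty, since $w(c)\le E<N$.

Number the factors so that $w(h_1)$ is largest. Put
$$
e=e_1,\qquad m=\lfloor E/e\rfloor,\qquad\mu=m\|h_1\|.
$$
Both partial degrees of $h_1$ are at most $m$, so $m\ge1$ and $\mu\le2m^2$.

If $h_1$ does not divide $g$, their resultant with respect to $y$ is a nonzero polynomial in $x$. It has degree at most $m\|g\|$ and lies in the ideal $(h_1,g)$. Therefore
\begin{equation}\label{eq:res}
\min\{w(h_1),w(g)\}\le m\|g\|.
\end{equation}
In particular, $w(h_i)\le m\|h_i\|$ for $i\ne1$. Since $w(c)\le\deg c$ and $\|h\|\le2E$, we get $N\le e\,w(h_1)+2mE-e\mu$. The assumption $N>4E^2$ now gives
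\begin{equation}\label{eq:order}
w(h_1)>\frac N{2e}+\mu>2\mu .
\end{equation}

Suppose that $\partial h_1/\partial y=0$. Then $h_1=g_0^2+xg_1^2$, with $g_1\ne0$ by irreducibility. Separating even and odd powers of $x$ gives $w(g_1^2)\ge w(h_1)-1$. But $g_1^2$ has smaller degree in $x$ than $h_1$, and $\|g_1^2\|<\|h_1\|$. So \eqref{eq:res} gives $w(h_1)\le\mu$, contrary to \eqref{eq:order}.

Thus $\partial h_1/\partial y\ne0$, and \eqref{eq:res} gives $w(\partial h_1/\partial y)\le\mu$. By \eqref{eq:order} and Hensel's lemma, $h_1$ has a root $F\in\F_2[[x]]$ such that $F-G$ has order at least $w(h_1)-\mu>N/(2e)$.
\end{proof}

\begin{theorem}\label{thm:exp}
Let $k$ be even with $2\le k\le N$, and let $C$ be either $C_k(\cS,N)$ or $Z_k(\cS,N)$. Then $E=E(\cS,N)$ satisfies
$$
4E^2>k\left(\log\frac{N}{E\max\{k,C\}}-13\right).
$$
\end{theorem}
\begin{proof}
Put $Y=\max\{k,C\}$. If $N\le4E^2$, the claim follows from $k\log(N/k)<N$. It is also trivial if $N\le2^{13}EY$.

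Otherwise, take $e,m$ from Lemma~\ref{lem:lift} and let $N'=\lceil N/(2e)\rceil$. Both $k$ and $Z'=Z_k(\cS,N')$ are at most $Y\le N'/2$, so
$$
\frac{N'-Z'}{k+(m-1)Z'}\ge\frac{N'}{2mY}\ge\frac N{4EY}.
$$
Corollary~\ref{cor:height}, with length $N'$ and degree $m$, yields
$$
2E^2\ge m(m+1)>\frac k2\left(\log\frac N{EY}-13\right).\qedhere
$$
\end{proof}

\section{Some applications}

\textbf{Legendre sequence}.
For an odd prime $p$, let $\mathcal L=(\ell_n)$, where $\ell_n=1$ exactly when $n$ is a quadratic non-residue modulo $p$. The results of~\cite{CGGT} give $L(\mathcal L,N)\gg N/\sqrt p$ within a period, see~\cite[Theorem~3]{W23}. The expansion complexity is conjectured to have order $\sqrt N$~\cite[Section~7.3]{W23}. We know of no earlier bound for it that grows like a power of $p$ in the range $N\le p$.

\begin{cor}
For $1\le N\le p$ and every $d\ge1$,
$$
H_d(\mathcal L,N)+1\gg\frac{N}{d^2\sqrt p},\qquad
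E(\mathcal L,N)\gg\left(\frac N{\sqrt p}\right)^{1/3}.
$$
\end{cor}
\begin{proof}
We first show that $Z_k=Z_k(\mathcal L,N)\le4k\sqrt p$. Suppose that \eqref{eq:run} holds with $M\ge1$. Let $\chi$ be the quadratic character and $f(n)=\prod_i(n+a_i)$, which is squarefree modulo $p$. Then $\chi(f(n))=1$ for $0\le n<M$, apart from at most $k$ zeros.

By Weil's bound~\cite[Chapter~II]{Schmidt}, the complete sum of $\chi(f(n))$ against any additive character has modulus at most $k\sqrt p$. With $u=\lceil M/2\rceil$, Fourier inversion and Parseval's identity give
$$
u^2-ku\le\sum_{0\le n,n'<u}\chi(f(n+n'))\le ku\sqrt p .
$$
Hence $M\le2u\le4k\sqrt p$.

Now take $k=2d(H_d(\mathcal L,N)+1)$. If $k>N$, the first claim is immediate. Otherwise Corollary~\ref{cor:height} gives $N<2^{12}(k+dZ_k)\ll dk\sqrt p$, as required.

For the second claim, let $E=E(\mathcal L,N)$ and $k=2E^2$. Again we may assume $k\le N$. Theorem~\ref{thm:exp} then gives $N<2^{15}E\max\{k,Z_k\}\ll E^3\sqrt p$.
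\end{proof}

\textbf{Hall's sextic residue sequence}.
Let $T\equiv1\pmod6$ be prime and fix a primitive root modulo $T$. The $n$th term of Hall's sequence $\mathcal H$ is $1$ exactly when $T\nmid n$ and the index of $n$ is $0$, $1$ or $3$ modulo $6$. For $N\le T$, Aly and Winterhof~\cite{AW} proved
$$
C_k(\mathcal H,N)\ll(14/3)^k\,k\sqrt T\log T .
$$
The resulting bound of order $(\log T)^2$ on the linear complexity in~\cite{CGGT} extends to every fixed degree.

\begin{cor}
Let $\varepsilon>0$, let $T$ be large in terms of $\varepsilon$, and let $T^{1/2+\varepsilon}\le N\le T$. For every $d\ge1$,
$$
d\,\bigl(H_d(\mathcal H,N)+1\bigr)\gg_\varepsilon(\log T)^2,\qquad
E(\mathcal H,N)\gg_\varepsilon\log T .
$$
\end{cor}
\begin{proof}
Let $k$ be the largest even integer not exceeding $(\varepsilon/5)\log T$. Since $\log(14/3)<5/2$, we have $\max\{k,C_k(\mathcal H,N)\}\le NT^{-\varepsilon/2}$ for large $T$. The two claims are trivial if $d$, respectively $E$, exceeds $T^{\varepsilon/4}$. Otherwise the logarithms in Corollary~\ref{cor:height} and Theorem~\ref{thm:exp} are at least $(\varepsilon/4)\log T-1$, and the claims follow.
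\end{proof}

\textbf{Thue--Morse sequence along squares}.
Let $\tau(n)$ be the sum of the binary digits of $n$ modulo $2$, and let $\mathcal T=(\tau(n^2))_{n\ge0}$. Sun and Winterhof~\cite{SW} showed that its linear complexity is at least of order $\sqrt N$. Its expansion complexity is known to be unbounded~\cite{W26}, and we are not aware of an earlier rate of growth. Here we apply Lemma~\ref{lem:rank} directly, with no need for a correlation estimate.

\begin{cor}
For all $N\ge1$ and $d\ge1$,
$$
d\,\bigl(H_d(\mathcal T,N)+1\bigr)\gg N^{1/6},\qquad E(\mathcal T,N)\gg N^{1/12}.
$$
\end{cor}
\begin{proof}
Put $\rho=d(H_d(\mathcal T,N)+1)\ge1$. We may assume $N\ge2^{10}$. Let $w\ge1$ be the largest integer with $2^{6w+4}\le N$, and take $Q=2^{4w+3}$, $D=2^{2w+1}-1$ and $U=1$.

For $0\le a,b\le D$, both $b^2$ and $2ab$ are less than $Q$, so
$$
\tau\bigl((Qa+b)^2\bigr)=\tau(a^2)+\tau(ab)+\tau(b^2).
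$$
By Lemma~\ref{lem:rank}, the matrix $(\tau(ab))_{0\le a,b\le D}$, whose row $a=0$ vanishes, has rank at most $\rho+2$. Similarly, for $0\le i,j<2^w$,
$$
\tau\bigl((2^{2w}+i)(2^{2w}+j)\bigr)=1+\tau(i+j)+\tau(ij).
$$
So the matrix $A=(\tau(i+j))_{0\le i,j<2^w}$ has rank at most $2\rho+5$.

For a lower bound, note that $\tau(n-1)+\tau(n)\equiv1+\nu(n)\pmod 2$, where $\nu$ is the $2$-adic valuation. On $1\le n<2^{w+1}$, this function depends only on $n$ modulo $2^w$. Its sum over a period telescopes to $\tau(0)+\tau(2^w)=1$. Since $x^{2^w}+1=(x+1)^{2^w}$, the corresponding circulant matrix is invertible. Up to the order of the columns, the sums of consecutive rows of $A$ are $2^w-1$ distinct rows of that matrix. Hence $2^w-1\le2\rho+5$, which proves the first claim.

The second claim is trivial if $E=E(\mathcal T,N)$ satisfies $N\le4E^2$. Otherwise Lemma~\ref{lem:lift} and the first claim give $m^2\gg(N/e)^{1/6}$, and so $E^2\ge e^2m^2\gg N^{1/6}$.
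\end{proof}

Table~\ref{tab} collects these bounds. For $d=1$ they do not improve on the known ones; the gain is in the degrees $d\ge2$ and in the expansion complexity.

\begin{table}[htbp]
\centering\small
\begin{tabular}{|l|c|c|c|}
\hline
Sequence & $L$ (previous) & $d(H_d+1)$ & $E$\\ \hline
Legendre, $N\le p$ & $N/\sqrt p$ & $N/(d\sqrt p)$ & $(N/\sqrt p)^{1/3}$\\
Hall, $T^{1/2+\varepsilon}\le N\le T$ & $(\log T)^2$ & $(\log T)^2$ & $\log T$\\
Thue--Morse along squares & $N^{1/2}$ & $N^{1/6}$ & $N^{1/12}$\\ \hline
\end{tabular}
\caption{Orders of magnitude of the lower bounds. The last two columns are proved here.}
\label{tab}
\end{table}

\section{Conclusions and Acknowledgments}

The relation between correlation and linear complexity in~\cite{CGGT} is the case $d=1$ of a theorem on algebraic equations of any degree. Sufficiently strong correlation estimates therefore also bound the expansion complexity. We do not know whether the dependence on $d$ in Corollary~\ref{cor:height}, or the exponent in Corollary~\ref{cor:half}, is best possible.

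The counting of sums of windows is due to Chen, G\'omez, G\'omez-P\'erez and Tirkel. Windows aligned at multiples of a power of two were used for order two by M\'erai and Winterhof~\cite{MWcor}. Lemma~\ref{lem:cartier} adapts~\cite{BCCD}, which builds on the work of Christol and Bridy.

\end{document}
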